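\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\title{Valid and efficient inference under unknown spatial dependence\\ for generalized linear models with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in spatial regression usually relies on a network or distance that describes how the units depend on each other. We show that many covariates can replace this knowledge. Suppose that a block of covariates are Gaussian fields with a common, unknown spatial covariance. We construct a test for one coefficient with a finite-sample size guarantee for every such covariance, every vector of unit intercepts and every coefficient vector, sparse or not. The test can be built on any fitted model, and it yields confidence sets for Gaussian and Poisson outcomes. We then determine the exact cost of this robustness. Under an essentially arbitrary working model for the latent field and the nuisance coefficients, the best test that trusts the model corresponds to an asymptotic variance $1/\I$. The best robust test corresponds to $1/\I+g$, where $g$ is the variance of the largest Gaussian convolution factor of the distribution of effect sizes. Our test attains this bound. Protection against a wrong network is therefore asymptotically free if and only if $g=0$, which holds whenever a positive fraction of the effects are zero or tied.
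\end{abstract}

\section{Introduction}

A map of disease rates often resembles a map of income, age or air quality. Some of this resemblance reflects real effects, and some arises because unrelated spatial patterns align much more easily than independent samples do. Disease mapping models separate the two by placing a latent field on a graph of neighbouring regions \citep{bym}. The conclusions can depend heavily on this choice \citep{hodges}, and the graph is seldom more than a guess.

\citet{scs} studied this problem with high-dimensional covariates. Their \texttt{glm-funk} estimator gives each unit its own intercept, smooths the intercepts over a unit network as in \citet{llz}, and regularizes the coefficients over a feature network. Their goal is inference that gains power when the networks are informative and stays valid when they are not. Their simulations support this, but use covariates that are independent across regions. Their theory does not settle the question either: the proof of their Theorem 2 bounds the remainders of the debiased estimator by $o_p(1)$, whereas $o_p(n^{-1/2})$ is needed.

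With a single spatially dependent covariate the goal is out of reach. Given any data $(x,y)$, let the covariate be Gaussian with covariance $xx'$, let the intercepts equal $y$, and let the noise be negligible. The covariate has no effect, yet the data are reproduced up to the scale of $x$. Every scale-invariant test that rejects near $(x,y)$ thus has size one.

We show that the goal can be reached when there are many covariates, because each of them is another draw from the unknown spatial law. The obstacle is that these draws may affect the outcome too, so their association with it mixes signal and spurious alignment. We prove that the only part of the signal that cannot be separated from spurious alignment is its Gaussian convolution factor. For a distribution $\Pi$ on the line, define
\begin{equation}\label{eq:g}
g(\Pi)=\max\{t\ge0:\ \Pi=H*N(0,t)\text{ for some distribution }H\}.
\end{equation}
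Our test uses an upper confidence bound for such a factor as its variance estimate. We establish three properties.
\begin{enumerate}
\item Its size is controlled in finite samples, with no mixing, stationarity, smoothness or sparsity condition (Theorem~\ref{thm:valid}).
\item If a positive fraction of the effects are zero or tied, it has the same local asymptotic power as the corresponding test with known spatial covariance. This holds for every fitting method, including \texttt{glm-funk} (Theorem~\ref{thm:any}).
\item With posterior mean residuals from a correct working model, it attains the power envelope of all robust tests. This envelope equals that of tests which trust the model if and only if the effect sizes have $g=0$ (Theorem~\ref{thm:eff}).
\end{enumerate}
The third result rests on a local asymptotic normality theorem for Gaussian and Poisson mixed models in which the random effects may have any dependence structure (Lemma~\ref{lem:rev}).

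Section~\ref{sec:method} presents the model and the test, and compares them with earlier work. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{GLMs with Unknown Spatial Dependence}\label{sec:method}

We observe an outcome $Y\in\mathbb{R}^n$ and a design $X\in\mathbb{R}^{n\times p}$. Given the design and the parameters, the $Y_i$ independently follow a generalized linear model (GLM) with means $\mu(\eta_i)$, where
\begin{equation}\label{eq:glm}
\eta=\alpha+X\beta .
\end{equation}
The intercepts $\alpha\in\mathbb{R}^n$ are unrestricted. We wish to test $\beta_j=0$.

Fix a block $J$ consisting of $j$ and $m\ge3$ other covariates, which we call its \emph{companions}. Label the columns of $X_J$ by $0,\dots,m$, with $0$ standing for $j$. Let $W$ collect the remaining covariates, the networks, any offsets and any randomization used in fitting. Let $W_0$ be a known matrix determined by $W$, and let $M$ be the projection onto the orthogonal complement of its columns.

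\begin{assumption}[Shared spatial covariance]\label{as:design}
Conditionally on a background variable $B$ that determines $(W,\alpha,\beta,K,\Gamma,R)$, the outcome follows \eqref{eq:glm} and
\[
X_J=W_0\Gamma+\Xi R,
\]
where the columns $\xi_0,\dots,\xi_m$ of $\Xi$ are independent $N(0,K)$ vectors. Here $K$ is any positive semidefinite $n\times n$ matrix, and $R$ is lower triangular with positive diagonal.
\end{assumption}

The assumption holds if $X$ is centred matrix normal and $W_0$ contains the neighbours of $J$ in the conditional independence graph of the features. When $p<n$, one can put all other covariates in $W_0$. It also covers spatial confounding. Suppose $X_J=U\Lambda+E$, where the columns of $U$ are unmeasured fields and $\Lambda$ and $E$ have independent standard normal entries. Then $K=UU'+I_n$, there may be any number of fields, and $\alpha$ may be any function of them. Our guarantees average over the draw of $X_J$.

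Write $\theta=R\beta_J$. Since $\theta_0=R_{00}\beta_j$, the hypothesis is $\theta_0=0$. If no two members of $J$ are adjacent in the conditional independence graph, then $R$ is diagonal and $\theta$ has the same zeros as $\beta_J$.

\subsection{Testing}

Fix a level $a\in(0,1)$. Let $z$ be the $1-a/2$ standard normal quantile and let $\epsilon_m=3\sqrt{(\log m)/m}$. Suppose first that $R$ is known up to a scalar.
\begin{enumerate}
\item Fit any model to $(Y,W)$, and multiply its residual vector by $M$ to obtain $\psi=\psi(Y,W)$.
\item Compute the scores $T=(X_JR^{-1})'\psi=\Xi'\psi$. Let $\hat F$ be the empirical distribution function of $T_1,\dots,T_m$.
\item Using the supremum distance between distribution functions, and $\sup\emptyset=0$, set
\begin{equation}\label{eq:tau}
\hat\tau=\sup\{t>0:\ \|\hat F-H*N(0,t^2)\|_\infty\le\epsilon_m\text{ for some distribution }H\}.
\end{equation}
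\item Reject if $|T_0|>z\hat\tau$.
\end{enumerate}
The target of $\hat\tau$ is the unknown standard error $\tau=(\psi'K\psi)^{1/2}$. The feasible values of $t$ form an interval starting at zero, and for each $t$ the constraints are linear in $H$.

The networks enter only in Step 1. For example, \texttt{glm-funk} takes the residual $Y-\mu(\hat\alpha+X_{-J}\hat\beta)$, where $(\hat\alpha,\hat\beta)$ minimizes
\begin{equation}\label{eq:funk}
\ell(Y;\alpha+X_{-J}\beta)+\tfrac12\gamma_n\alpha'(L_n+\delta I_n)\alpha+\gamma_pP(G_p,\beta)+\lambda\|\beta\|_1 .
\end{equation}
Here $\ell$ is the negative log-likelihood, $L_n$ is the Laplacian of the unit network, and $P$ is a fusion penalty on the feature network $G_p$. The tuning parameters may depend on $(Y,W)$ in any way.

When $R$ is unknown, we apply Gram--Schmidt to the columns of $MX_J$ in the order $m,\dots,0$, obtaining $\hat\Xi$. We then use $\hat T=\hat\Xi'\psi$ in place of $T$, and raise $\hat\tau$ to $\|\hat T\|_2/m$ if it is smaller. We call this the \emph{orthonormalized test}. It needs no knowledge of $K$, $\Gamma$ or $R$.

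\subsection{Confidence sets}\label{sec:ci}

For Gaussian outcomes, we test $\beta_j=b$ by replacing $Y$ with $Y-bX_j$. For Poisson outcomes, we fix a constant $c$ and retain each event at unit $i$ independently with probability $\exp(-c-bX_{ij})$. If one of these numbers exceeds one, we do not reject. Otherwise the thinned counts are independent Poisson variables with linear predictor $\eta-c-bX_j$.

In both cases, when $b=\beta_j$, the rejection probability is at most that of a model in which covariate $j$ has coefficient zero. The size bounds below therefore give coverage bounds for the set of values $b$ that are not rejected.

\subsection{Related methods}

Spatially robust standard errors require a known distance along which dependence decays \citep{conley,mw}. \citet{cws} give conservative high-dimensional inference for Cox processes, and \citet{wll} allow a perturbed network when the intercepts lie in a low-dimensional network subspace. Closest in spirit, \citet{dikr} use many auxiliary outcomes to find the correlated pairs of locations by thresholding. We do not estimate $K$, which may be dense.

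In the proportional regime, \citet{bellec} debiases convex estimators in single-index models with independent rows. \citet{lisur} allow dependent rows, with independent errors in a linear model. The doubly debiased lasso \citep{gcb} permits hidden confounding, but needs few confounders and very sparse coefficients. The null treatments approach of \citet{miao} needs a factor model and a majority of null effects. None of these results allows both $K$ and $\alpha$ to be arbitrary.

With $K$ known, $T_0/\tau$ is a distilled conditional randomization statistic \citep{liu}. The power of such tests with independent rows is studied by \citet{kr}. Calibrating one score by many others is the idea of genomic control \citep{devlin} and of the empirical null \citep{efron,caijin}. Geneticists know that many small effects can mimic confounding \citep{ldsc}, and identification up to a Gaussian factor goes back to \citet{reiersol}. The bound \eqref{eq:tau} is a one-sided procedure in the sense of \citet{donoho}. Our contribution is to turn these ideas into a finite-sample guarantee for spatial GLMs and to find the exact efficiency bound.

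\section{Asymptotics and Inference}\label{sec:theory}

\subsection{Validity}

Our first result places no restriction on the fit or on $(n,p,K,\alpha,\beta)$.

\begin{theorem}[Validity]\label{thm:valid}
Under Assumption~\ref{as:design} with $\beta_j=0$, the following hold conditionally on $B$.

(i) The test rejects with probability at most $a+3/m$.

(ii) The orthonormalized test rejects with probability at most
\[
a+\frac3m+\frac1{\sqrt m}+\frac{36m^5}{r},\qquad r=\frac{\{\tr(MKM)\}^2}{\|MKM\|_F^2}.
\]
\end{theorem}

Thus the covariance among the features need not be known either, provided the effective rank $r$ diverges and $m$ grows slowly enough. The proof uses \eqref{eq:glm} only through the fact that $Y$ depends on $X_J$ through $X_J\beta_J$. The link and the outcome distribution may therefore be misspecified.

\subsection{Power of an arbitrary fit}

Statements about power concern a sequence of models indexed by $n$.

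\begin{assumption}[Unstructured heterogeneity]\label{as:nugget}
The matrices $K,\Gamma,R$ are nonrandom, and $\eta=\eta^0+\Xi\theta$ with $\eta^0=\zeta+\sigma v$. Here $\sigma>0$ is fixed, $v\sim N(0,I_n)$, and $(W,\zeta)$, $v$ and $\Xi$ are independent.
\end{assumption}

The term $\sigma v$ is the unstructured component of the model of \citet{bym}. The vector $\zeta$ contains the spatial field and the contribution of all other covariates, and the law of $(W,\zeta)$ is arbitrary.

\begin{theorem}[Adaptation to the spatial covariance]\label{thm:any}
Let Assumption~\ref{as:design} hold. Suppose that at least $qm$ of $\theta_1,\dots,\theta_m$ share a common value, where $q\ge q_0>0$.

(i) There are $C$ and $m_0$, depending only on $q_0$, such that for $m\ge m_0$, with probability at least $1-3/m$,
\[
\tau\le\hat\tau\le\tau\left(1+C\min\left\{1-q+\epsilon_m,\ \frac1{\log m}\right\}\right).
\]

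(ii) Suppose also that Assumption~\ref{as:nugget} holds, $\theta$ is nonrandom, $m\to\infty$, $\theta_0^2\tr K=O(1)$ and $\|K\|_F\sum_{k\ge1}\theta_k^2\to0$. Then the power of the test differs by $o(1)$ from the power of the oracle test $|T_0|>z\tau$ in the model with $\theta_1=\dots=\theta_m=0$.
\end{theorem}

Part (ii) says that neither estimating $\tau$ nor leaving the companions out of the fit costs any power in the limit. If $\tr K=n$ and the effects are of order $n^{-1/2}$, its last condition is $m\|K\|_F=o(n)$, which permits long-range dependence. The zero coefficients may be a small minority.

\subsection{Efficiency}

We now compare the test with all other tests. A \emph{working model} is a law for $(W,\eta^0)$. It may combine a conditional autoregression on the unit network with a sparse or fused prior for any number of nuisance coefficients. Let $P_\theta$ be the resulting law of $(W,\Xi,Y)$ for a fixed $\theta$. Define the posterior mean residual and the information by
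\[
\psi^*=Y-\E_0[\mu(\eta^0)\mid W,Y],\qquad \I_n=\psi^{*\prime}K\psi^*/n,
\]
where $\E_0$ refers to $\theta=0$. The residual $\psi^*$ does not involve $K$.

\begin{assumption}[Working model]\label{as:work}
The following hold:

(i) The outcomes are Gaussian with identity link and unit variance, or Poisson with log link and $\sup_{n,i}\E e^{k\eta^0_i}<\infty$ for every $k\ge1$.

(ii) $\tr K=n$, $\|K\|_2=O(1)$, $\operatorname{rank}W_0\le\sqrt n$, $m\to\infty$ and $m=o(n^{1/5})$.

(iii) $\theta_k=h_k/\sqrt n$, where the $h_k$ are independent of each other and of $(W,\zeta,v,\Xi)$. The effect $h_0$ has a fixed law $\nu$, and $h_1,\dots,h_m$ have a fixed law $\Pi$ with finite variance.

(iv) Under $P_0$, $\I_n$ converges in probability to a constant $\I\in(0,\infty)$.
\end{assumption}

We do not assume that the latent field is Gaussian or mixing, or that any nuisance parameter can be estimated consistently. The analyst need not know $\Pi$. Power is averaged over $\nu$.

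Call a sequence of tests \emph{robust} if, for every $c<\infty$, its size is at most $a+o(1)$ uniformly over null models that satisfy Assumption~\ref{as:design} with $\tr K\ge n$ and $\|K\|_2\le c$. The outcome family, $W_0$, $\Gamma$ and $R$ are held as in the working model. A competing test may use all of these, as well as $\Pi$, $\nu$ and the working values of $K$ and of the law of $(W,\eta^0)$. Both of our tests are robust by Theorem~\ref{thm:valid}. For $t\ge0$, put
\[
\rho(t)=P\left(|h_0+\I^{-1/2}Z|>z\sqrt{\I^{-1}+t}\right),
\]
where $Z$ is standard normal and independent of $h_0\sim\nu$.

\begin{theorem}[The cost of robustness]\label{thm:eff}
Let Assumptions~\ref{as:design}--\ref{as:work} hold, and let $g=g(\Pi)$.

(i) If the residual in Step 1 is within $o_p(\sqrt n)$ of $\psi^*$ in Euclidean norm under $P_0$, then the power of each of our two tests converges to $\rho(g)$.

(ii) If $\nu=\nu'*N(0,g)$ with $\nu'$ symmetric, then every robust sequence of tests has power at most $\rho(g)+o(1)$.

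(iii) If $\nu$ is symmetric, then $\rho(0)$ is the largest limiting power among tests that are required to have asymptotic level $a$ only in the working model with $h_0=0$.
\end{theorem}

Since $\rho$ is strictly decreasing, robustness is free exactly when $g(\Pi)=0$. This holds if $\Pi$ has an atom, which is the structure that lasso and fusion penalties are designed for. It also holds for bounded and for Laplace effects. In these cases (ii) and (iii) cover every pair of local alternatives $\pm h/\sqrt n$. When $g>0$, they cover every Gaussian weight with variance above $g$. The null model used to prove (ii) adds just one hidden confounder to the working model.

For Gaussian outcomes, \texttt{glm-funk} itself can attain the bound. Let $\Gamma=0$ and $\alpha\sim N(0,\Omega^{-1})$, where $\Omega=\gamma_n(L_n+\delta I_n)$ has bounded norm, and let $\beta_{-J}$ be fixed. Then $\psi^*=(I_n+\Omega^{-1})^{-1}(Y-X_{-J}\beta_{-J})$, and the residual from \eqref{eq:funk} is the same expression with $\hat\beta$. So (i) applies whenever $\|X_{-J}(\hat\beta-\beta_{-J})\|_2^2=o_p(n)$. Here $\I_n$ has variance $O(1/n)$ and mean $\tr\{K(I_n+\Omega^{-1})^{-1}\}/n$, the generalized least squares information, so (iv) only asks that this mean has a positive limit.

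The analyst also need not know which network is right. Given a fixed finite list of working models that satisfy the assumptions and share the law of $W$, the posterior mean residual of their equal mixture satisfies the condition in (i) under each of them. We prove this after Theorem~\ref{thm:eff}.

In Theorem~\ref{thm:eff}(ii), only the block is required to share a covariance. Our last result shows that Gaussian effects remain an obstruction when all $p$ covariates share it.

\begin{proposition}[An undetectable signal]\label{prop:iw}
Let $X$ have independent $N(0,K)$ columns, and let $Y\mid X\sim N(\alpha+X\beta,I_n)$. Suppose a test has size at most $a$ at $\beta=0$ for all $(K,\alpha)$. Draw $K^{-1}$ from the Wishart law with $2n$ degrees of freedom and mean $I_n$, and independently draw $S\sim\chi^2_{n+p+1}$. Given these, draw $\alpha\sim N(0,2nI_n/S)$ and $\beta\sim N(0,I_p/S)$ independently. Then the test rejects with probability at most $a$.
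\end{proposition}

When $p\asymp n$, these covariates explain a nonvanishing share of the variance of $Y$, and $K$ is well conditioned with high probability.

\section{Discussion}\label{sec:disc}

Many covariates are usually seen as an added difficulty in spatial regression. Under Assumption~\ref{as:design} they supply the replication that a single map lacks. The networks can then be used only to gain power, and validity does not depend on them.

The main restriction is that the block consists of Gaussian fields with one spatial covariance. Gaussianity can be exchanged for sparsity. Suppose the $\xi_k$ are independent with any common law, and at most $s$ of $\theta_1,\dots,\theta_m$ are nonzero. The null scores are then exchangeable, so $(1+\#\{k\ge1:|T_k|\ge|T_0|\})/(m+1-s)$ is a valid $p$-value, as in testing with negative controls \citep{gaozhao}. The common law cannot be dropped, by the example in the introduction.

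The efficiency bound is proved for Gaussian and Poisson outcomes with $\|K\|_2$ bounded. For binary outcomes we obtain only the tests and Theorems~\ref{thm:valid} and~\ref{thm:any}. The tolerance $\epsilon_m$ is conservative, and our bound on $\hat\tau/\tau$ improves only logarithmically when many effects are nonzero. We have not studied the method numerically, and a sharper calibration would be needed for small blocks.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Technical proofs}

We first show that the scores follow an exact Gaussian sequence model, which gives Theorems~\ref{thm:valid} and~\ref{thm:any}. We then bound posterior covariances under an arbitrary prior. This lets us replace an effect of the covariates on the outcome by a shift of the covariates, from which Theorem~\ref{thm:eff} follows. Vector norms are Euclidean unless marked.

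\subsection*{The sequence model}

If $\tau=0$, then $\psi$ is orthogonal to the range of $K$. Hence $T=0$, no test rejects, and $\hat\tau=0$ once $\epsilon_m<1/2$. We therefore assume $\tau>0$.

\begin{lemma}\label{lem:seq}
Let $u=\theta/\|\theta\|$, with $u=0$ if $\theta=0$, and let $A=\psi'\Xi u$. Under Assumption~\ref{as:design}, on an enlarged probability space,
\[
T=Au+\tau(I-uu')Z,
\]
where $Z\sim N(0,I_{m+1})$ is independent of $(B,Y,\Xi u)$. Let $H^\circ$ be the empirical law of $Au_1,\dots,Au_m$, and let $\bar F=H^\circ*N(0,\tau^2)$. There is an event $\mathcal E$, of conditional probability at least $1-3/m$, on which the following holds. Whenever $\|T^\dagger-T\|_\infty\le\tau/\sqrt m$, the empirical distribution function of $T^\dagger_1,\dots,T^\dagger_m$ is within $\epsilon_m$ of $\bar F$.
\end{lemma}

\begin{proof}
Given $B$, the Gaussian matrix $\Xi(I-uu')$ is independent of $\Xi u$, and so of $(\Xi u,Y)$. Conditionally on $(B,Y,\Xi u)$, the vector $\psi$ is fixed and $(I-uu')\Xi'\psi\sim N(0,\tau^2(I-uu'))$. This is the representation.

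Work conditionally and rescale so that $\tau=1$. Put $d=\sqrt{(\log m)/m}$ and $x=\sqrt{2\log m}$. With probability at least $1-1/m$ we have $|u'Z|\le x$. Then each $T_k$ lies between $T_k^\pm=Au_k+Z_k\pm x|u_k|$, so $\hat F$ lies between the empirical distribution functions $F^\pm$ of these two families. Each family is independent, and
\[
\|\E F^\pm-\bar F\|_\infty\le\frac{x\sum_{k\ge1}|u_k|}{m\sqrt{2\pi}}\le\frac d{\sqrt\pi}.
\]
Apply the one-sided Hoeffding inequality, with deviation $d$, to each family at the $m-1$ points where $\bar F$ equals $1/m,\dots,(m-1)/m$. The total failure probability is at most $2me^{-2md^2}=2/m$. Otherwise, by monotonicity,
\[
\|\hat F-\bar F\|_\infty\le(1+\pi^{-1/2})d+1/m\le2.2d .
\]
Moving every point by at most $m^{-1/2}$ adds at most $(2\pi m)^{-1/2}\le0.4d$ to this bound.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:valid}}

Under the null, $u_0=0$, so $T_0=\tau Z_0$. On $\mathcal E$, the value $\tau$ is feasible in \eqref{eq:tau}, so $\hat\tau\ge\tau$. Rejection on $\mathcal E$ implies $|Z_0|>z$. This proves (i).

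For (ii), let $D=\Xi'M\Xi/\tr(MKM)$. Its mean is $I$, its diagonal entries have variance $2/r$, and its other entries have variance $1/r$. By Markov's inequality,
\[
P\left(\|D-I\|_F>\tfrac14m^{-3/2}\right)\le\frac{16m^3(m+1)(m+2)}r\le\frac{36m^5}r .
\]
Work outside this event. Write $I+t(D-I)=L_t'L_t$, with $L_t$ lower triangular with positive diagonal. The triangular matrix $\dot L_tL_t^{-1}$ plus its transpose equals $(L_t^{-1})'(D-I)L_t^{-1}$. Hence $\|\dot L_tL_t^{-1}\|_F\le\|L_t^{-1}\|_2^2\|D-I\|_F$. Since $\|L_t^{-1}\|_2^2\le4/3$, integrating the derivative of $L_t^{-1}$ gives $\|L_1^{-1}-I\|_F\le2\|D-I\|_F$.

As $MX_J=M\Xi R$ with $R$ lower triangular, $\hat\Xi$ is a positive multiple of $M\Xi L_1^{-1}$. The test is invariant to scale, so we may take $\hat T=(L_1^{-1})'T$. Then
\begin{equation}\label{eq:pert}
\|\hat T-T\|\le\tfrac12m^{-3/2}\|T\|,\qquad \|T\|\le2\|\hat T\|.
\end{equation}
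If $\|T\|\le2m\tau$, Lemma~\ref{lem:seq} with $T^\dagger=\hat T$ gives $\hat\tau\ge\tau$ on $\mathcal E$. If $\|T\|>2m\tau$, then $\hat\tau\ge\|\hat T\|/m>\tau$. In both cases $|\hat T_0-T_0|\le m^{-3/2}\|\hat T\|\le\hat\tau/\sqrt m$. Rejection on $\mathcal E$ therefore implies $|Z_0|>z-m^{-1/2}$, which has probability at most $a+m^{-1/2}$. \qed

\subsection*{Proof of Theorem \ref{thm:any}}

\emph{Part (i).} Work on $\mathcal E$, where $\hat\tau\ge\tau$. After rescaling and translating, $\tau=1$ and $H^\circ(\{0\})\ge q$. If $t>1$ is feasible, then $\|\bar F-F_t\|_\infty\le2\epsilon_m$ for some $F_t=H*N(0,t^2)$. Let $L^2=\frac12\log m$ and
\[
f(x)=\int_{-1}^1(1-|\omega|)e^{L^2\omega^2/2}e^{i\omega Lx}\,d\omega .
\]
For standard normal $Z$, the function $k(x)=\E f(x+Z)$ equals $\{\sin(Lx/2)/(Lx/2)\}^2$. It is nonnegative, with $k(0)=1$ and $\int k=2\pi/L$. Consequently
\[
\int f\,d\bar F\ge q,\qquad \int f\,dF_t\le\frac{\sqrt{2\pi}}{L\sqrt{t^2-1}} .
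\]
The function $\omega(1-|\omega|)_+e^{L^2\omega^2/2}$ is supported on $[-1,1]$, and both it and its weak derivative are $O((1+L^2)e^{L^2/2})$. Rescale $x$ by $L$, and apply Cauchy--Schwarz with weight $1+x^2$ and then Plancherel's identity. This gives $\int|f'|=O(m^{1/4}\log m)$. Integrating by parts,
\[
\left|\int f\,d(\bar F-F_t)\right|\le2\epsilon_m\int|f'|\le q_0/2
\]
for large $m$. Hence $t^2-1\le16\pi/(q_0^2\log m)$, and in particular $t\le2$ for large $m$.

Comparing the masses that $\bar F$ and $F_t$ give to $[-1,1]$ yields $q\{2\Phi(1)-1\}\le2\Phi(1/t)-1+4\epsilon_m$. On $[1,2]$ the derivative of $\Phi(1/t)$ is negative and bounded away from zero, so $t-1\le C(1-q+\epsilon_m)$.

\emph{Part (ii).} If $\theta_0$ is replaced by zero, then $T_0/\tau$ is standard normal. By (i), the test and the oracle test then disagree with probability at most some $\delta_n\to0$. Conditioning on $(W,\zeta,\Xi)$ shows that the divergence of the actual law from this null law is at most $\kappa_n=\theta_0^2\tr K/(2\sigma^2)=O(1)$. By data processing, the actual probability of disagreement is at most $(\kappa_n+\log2)/\log(1/\delta_n)\to0$.

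The oracle test depends only on $(W,\xi_0,Y)$. The companions affect the law of this triple only through
\[
\sigma v+\sum_{k\ge1}\theta_k\xi_k\sim N(0,\sigma^2I_n+b^2K),\qquad b^2=\sum_{k\ge1}\theta_k^2 .
\]
The divergence of this law from $N(0,\sigma^2I_n)$ is at most $b^4\|K\|_F^2/(4\sigma^4)\to0$. Pinsker's inequality completes the proof. \qed

\subsection*{Posterior covariances}

From now on, $\mu$ denotes the vector $\mu(\eta^0)$ and $e=Y-\mu$. Constants $C$ depend only on the bounds in Assumption~\ref{as:work}. Posterior correlations are usually shown to be small after perturbing the observations \citep{montanari}. We need a bound for the given model.

\begin{lemma}\label{lem:cov}
Let $O$ be any random element such that, given $(O,\mu)$, the $Y_i$ are independent $N(\mu_i,1)$ or Poisson$(\mu_i)$ variables. Under Assumption~\ref{as:work}(i), the matrix $V=\Cov(\mu\mid O,Y)$ satisfies $\E\tr V^2\le Cn^{1.51}$.
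\end{lemma}

\begin{proof}
Let $\bar\mu(y)=\E[\mu\mid O,Y=y]$ and $f(y)=\|\mu-\bar\mu(y)\|^2$. Since $\mu-\bar\mu(Y)=\E[e\mid O,Y]-e$, we have $\E f(Y)^2\le16\E\|e\|^4\le Cn^2$.

In the Gaussian case, the Jacobian of $\bar\mu$ is $V$. The Laplacian of $f$ is therefore
\[
\Delta f=2\tr V^2-2(\mu-\bar\mu)'\Delta\bar\mu ,
\]
and the last term has mean zero given $(O,Y)$. At $y=Y$, the function $f$ and its derivatives are polynomials in $e$ and its conditional moments, so they have all moments. Gaussian integration by parts, given $(O,\mu)$, yields
\[
2\E\tr V^2=\E\Delta f(Y)=\E[(\|e\|^2-n)f(Y)]\le Cn^{3/2}.
\]

In the Poisson case, let $1_i$ be the $i$th coordinate vector. The posterior at $y+1_i$ is the posterior at $y$ reweighted by $\mu_i/\bar\mu_i$. Thus $\bar\mu(y+1_i)-\bar\mu(y)=V_i/\bar\mu_i$, where $V_i$ is the $i$th column of $V$. The identity $\E[Y_if(Y)]=\E[\mu_if(Y+1_i)]$ gives
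\[
\E[e_if(Y)]=\E\left[\mu_i\left\{-\frac{2(\mu-\bar\mu)'V_i}{\bar\mu_i}+\frac{\|V_i\|^2}{\bar\mu_i^2}\right\}\right]=-\E\frac{\|V_i\|^2}{\bar\mu_i}.
\]
The $e_i$ are uncorrelated, so $\E(\sum_ie_i)^2\le Cn$. Summing over $i$ and using Cauchy--Schwarz gives $\E\sum_i\|V_i\|^2/\bar\mu_i\le Cn^{3/2}$. The event $\max_i\bar\mu_i\le n^{0.01}$ therefore contributes at most $Cn^{1.51}$ to $\E\tr V^2$. By the moment assumption and Jensen's inequality, its complement has probability smaller than every power of $n$. Since $\E(\tr V^2)^2\le\E\|e\|^8\le Cn^4$, the complement contributes $O(1)$.
\end{proof}

\subsection*{Local asymptotic normality}

Let $Q_\theta$ be the following law of $(W,\Xi,Y)$. The pair $(W,Y)$ is drawn from $P_0$. Given this pair, the columns are independent, with $\xi_k\sim N(\theta_kK\psi^*,K)$. Thus
\[
\frac{dQ_\theta}{dP_0}=\exp\left(\theta'\Xi'\psi^*-\tfrac12n\I_n\|\theta\|^2\right).
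\]

\begin{lemma}\label{lem:rev}
Under Assumptions~\ref{as:nugget} and~\ref{as:work}(i)--(ii), the total variation distance between $P_\theta$ and $Q_\theta$ tends to zero uniformly over $\|\theta\|^2\le n^{-0.77}$.
\end{lemma}

\begin{proof}
Let $b=\|\theta\|>0$, $u=\theta/b$ and $x=\Xi u$. Under both laws, $\Xi(I-uu')$ is independent of $(W,x,Y)$ and has the same distribution, so we discard it. Define an intermediate law $\tilde Q$: draw $(W,\mu,Y)$ with $\theta=0$, and then draw $x\sim N(bKe,K)$.

\emph{Step 1: comparison of $\tilde Q$ with $P_\theta$.} Condition on $(W,\mu)$. Relative to the law with $\theta=0$, the density of $\tilde Q$ is $\exp(bx'e-b^2e'Ke/2)$. The density of $P_\theta$ is $\exp\{bx'e-\Psi(x)\}$, where
\[
\Psi(x)=\tfrac12b^2\|x\|^2\quad\text{(Gaussian)},\qquad \Psi(x)=\sum_i\mu_i\{\exp(bx_i)-1-bx_i\}\quad\text{(Poisson)}.
\]
The conditional divergence $\KL(\tilde Q\,\|\,P_\theta)$ is thus $\E_{\tilde Q}[\Psi(x)-b^2e'Ke/2]$. In the Gaussian case it equals
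\begin{equation}\label{eq:gausskl}
\tfrac12b^4\tr K^2 .
\end{equation}
In the Poisson case it equals $\sum_i\mu_i\{\exp(A_i)-1-b^2K_{ii}/2\}$, where
\[
A_i=\log\E_{\tilde Q}\exp(bx_i)=\tfrac12b^2K_{ii}+\sum_l\mu_l\{\exp(b^2K_{il})-1-b^2K_{il}\}.
\]
With probability tending to one, $\max_l\mu_l\le n^{0.01}$. Then the last sum is at most $Cb^4n^{0.01}$, because $\sum_lK_{il}^2\le\|K\|_2^2$, and the divergence is at most $Cb^4n^{1.02}$. In both cases Pinsker's inequality shows that $\tilde Q$ and $P_\theta$ merge in total variation.

\emph{Step 2: comparison of $\tilde Q$ with $Q_\theta$.} As in \citet{reeves}, we express a distance from normality through mutual information. Let $\delta$ be a centred random vector with all moments finite. Put $U_s=\sqrt s\,\delta+G$, with $G$ an independent standard normal vector, and $V_s=\Cov(\delta\mid U_s)$. We use the identities
\[
\frac d{ds}I(\delta;U_s)=\tfrac12\E\tr V_s,\qquad \frac d{ds}\E\tr V_s=-\E\tr V_s^2
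\]
of \citet{gsv} and \citet{pp}. They imply
\begin{equation}\label{eq:immse}
\KL(U_s\,\|\,G)=\tfrac s2\E\|\delta\|^2-I(\delta;U_s)=\tfrac12\int_0^s(s-t)\,\E\tr V_t^2\,dt .
\end{equation}

Apply this conditionally on $(W,Y)$, with $\delta=K^{1/2}(e-\psi^*)$ and $s=b^2$. The vector $x-bK\psi^*$ has the conditional law of $K^{1/2}U_s$ under $\tilde Q$, and that of $K^{1/2}G$ under $Q_\theta$. Observing $(W,Y,U_t)$ is equivalent to observing $Y$ and
\[
O=(W,\ G-\sqrt t\,K^{1/2}\mu).
\]
Given $\mu$, this $O$ is independent of $Y$. Lemma~\ref{lem:cov} therefore applies for every $t$ and gives $\E\tr V_t^2\le C\|K\|_2^2n^{1.51}$. Averaging \eqref{eq:immse} over $(W,Y)$, the divergence between the two laws of $(W,x,Y)$ is at most $Cb^4n^{1.51}\le Cn^{-0.03}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:eff}}

The maximum in \eqref{eq:g} is attained, by L\'evy's continuity theorem. Write $\Pi=\Pi'*N(0,g)$. Since $\|\theta\|^2=O_p(m/n)=o_p(n^{-0.77})$, Lemma~\ref{lem:rev} allows us to replace $P_\theta$ by $Q_\theta$ after averaging over $\theta$, for any fixed law of $h_0$.

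\emph{Part (i).} By Jensen's inequality,
\[
\E_0\|(I-M)\psi^*\|^2\le\E_0\|(I-M)e\|^2\le\sqrt n\,\E\max_i\operatorname{Var}(Y_i\mid\mu)=o(n).
\]
So the projected residual $\psi$ also satisfies $\|\psi-\psi^*\|=o_p(\sqrt n)$. Under the mixture of the $Q_\theta$, given $(W,Y)$,
\[
T_k/\tau=c_nh_k+Z_k,\qquad c_n=\frac{\psi'K\psi^*}{\sqrt n\,\tau}\longrightarrow_p\sqrt\I ,
\]
where the $Z_k$ are independent standard normal variables, independent of the $h_k$. It suffices to show that $\hat\tau^2/\tau^2\to_p1+g\I$.

For $k\ge1$, the $T_k/\tau$ are conditionally independent, and their common law $F_n$ has the factor $N(0,1+gc_n^2)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution function is within $\epsilon_m/3$ of $F_n$ with probability tending to one. On this event, $\hat\tau^2/\tau^2\ge1+gc_n^2$.

For the upper bound, pass to a subsequence along which, almost surely, $c_n\to\sqrt\I$ and this event eventually holds. Suppose that $t\tau$ is feasible infinitely often, for a fixed $t>1$. Along those indices, some $H_n*N(0,t^2)$ converge weakly to the law of $\sqrt\I h_1+Z_1$. The characteristic functions of $H_n$ then converge to
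\[
\E\exp(i\omega\sqrt\I h_1)\cdot\exp\{(t^2-1)\omega^2/2\}.
\]
This limit is continuous, so it is a characteristic function. Hence $\Pi$ has the factor $N(0,(t^2-1)/\I)$, and $t^2\le1+g\I$.

For the orthonormalized test, Assumption~\ref{as:work}(ii) gives $r\ge n/C$ for large $n$, so \eqref{eq:pert} holds with probability tending to one. Since $\|T\|=O_p(\sqrt m\,\tau)$, we get $\|\hat T-T\|=O_p(\tau/m)$ and $\|\hat T\|/m=o_p(\tau)$. The density of $F_n$ is bounded by one, so the empirical distribution function of the $\hat T_k/\tau$ is within $\epsilon_m$ of $F_n$ with probability tending to one. The same argument then applies.

\emph{Part (ii).} We first show that a robust test rejects with probability at most $a+o(1)$ in the working model with $h_0\sim N(0,g)$. In that model $\theta=\tilde\theta+\gamma$. Here $\tilde\theta_0=0$, the other $\sqrt n\,\tilde\theta_k$ are independent with law $\Pi'$, and $\gamma\sim N(0,gI_{m+1}/n)$ is independent of $\tilde\theta$. The linear predictor is
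\begin{equation}\label{eq:pred}
\eta=\zeta+\sigma w+\Xi\tilde\theta,
\end{equation}
where $w=v+\Xi\gamma/\sigma$.

Define a second model by drawing $w\sim N(0,I_n)$ and then, given $(w,\gamma)$, independent columns $\xi_k\sim N(\gamma_kKw/\sigma,K)$. Generate $(W,\zeta,\tilde\theta)$ as before, and $Y$ from \eqref{eq:pred}. Given $\gamma$, the two laws of $(\Xi,w)$ are the Gaussian pair in Step 1 of Lemma~\ref{lem:rev}, with $\mu=0$ and $b=\|\gamma\|/\sigma$. By \eqref{eq:gausskl}, Pinsker's inequality and data processing, the two laws of $(W,\Xi,Y)$ differ in total variation by at most
\[
\frac{\E\|\gamma\|^2\,\|K\|_F}{2\sigma^2}=\frac{g(m+1)\|K\|_F}{2n\sigma^2}\longrightarrow0 .
\]
In the second model, integrate out $\gamma$. Given $B=(W,\zeta,w,\tilde\theta)$, the columns of $\Xi$ are independent centred Gaussian vectors with covariance
\[
\tilde K=K+\frac g{n\sigma^2}Kww'K .
\]
So Assumption~\ref{as:design} holds with $\beta_J=R^{-1}\tilde\theta$, and hence $\beta_j=0$. Also $\tr\tilde K\ge n$, and $\|\tilde K\|_2$ is bounded on the event $\|w\|^2\le2n$, whose probability tends to one. Robustness now gives the claim.

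It remains to bound the power of a test of $h_0\sim N(0,g)$ against $h_0\sim\nu$ under the mixtures of the $Q_\theta$. On the event $\I_n>0$, multiply the conditional mean of $\xi_0$ by $\sqrt{\I/\I_n}$. This changes each mixture in total variation by at most
\[
\E\min\{1,|h_0|\,|\sqrt\I-\sqrt{\I_n}|\}+P_0(\I_n=0)=o(1).
\]
The likelihood ratio then depends only on $S_n=\xi_0'\psi^*/\sqrt{n\I_n}$, which has the law of $\sqrt\I h_0+Z$. Under the first hypothesis, $S_n\sim N(0,1+g\I)$. Under the second, an independent symmetric variable is added. The likelihood ratio is a positive mixture of hyperbolic cosines, so it is nondecreasing in $|S_n|$. By the Neyman--Pearson lemma, the most powerful level-$a$ test rejects when $|S_n|>z\sqrt{1+g\I}$. Its power is $\rho(g)$, which is continuous in $a$. This proves (ii).

\emph{Part (iii).} Apply the preceding paragraph with zero in place of $g$. The bound $\rho(0)$ is attained by the test $|S_n|>z$. \qed

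\subsection*{Several working models}

Mix $N$ working models with equal weights, and let $l$ be the random index of the true one. Let $\psi^*_l$ be the posterior mean residual of model $l$, and $\bar\psi$ that of the mixture. With $\theta=0$, we have $\psi^*_l=\E[e\mid W,Y,l]$ and $\bar\psi=\E[e\mid W,Y]$. The matrix $\Cov(\psi^*_l\mid W,Y)$ has rank at most $N$ and is dominated by $V=\Cov(e\mid W,Y)$. By Lemma~\ref{lem:cov},
\[
\E\|\psi^*_l-\bar\psi\|^2\le\sqrt N\,\E\|V\|_F=o(n).
\]
Conditioning on a value of $l$ multiplies this bound by at most $N$. \qed

\subsection*{Proof of Proposition \ref{prop:iw}}

Draw $K$ as stated, take $\beta=0$, and draw $\alpha\sim N(0,K)$ independently of $X$ given $K$. This is a mixture of null models, so the test rejects with probability at most $a$. By conjugacy, $K^{-1}$ given $X$ is Wishart with $2n+p$ degrees of freedom and scale matrix $(2nI_n+XX')^{-1}$. Hence $\alpha$ given $X$ is multivariate $t$ with $n+p+1$ degrees of freedom. Explicitly, it has the law of
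\[
S^{-1/2}\left(\sqrt{2n}\,G_1+XG_2\right),
\]
where $G_1$ and $G_2$ are standard normal vectors, and $G_1$, $G_2$, $S$ and $X$ are independent. The law of $(X,Y)$ is therefore exactly the one in the proposition. \qed

\end{document}
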